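# A Short Proof of the Convergence Theorem for Analytical Target Cascading

Claude

*Autonomous unpublished manuscript*

**Analytical target cascading alternates between the upper and lower parts of a design hierarchy. Michelena, Park, and Papalambros proved that a point satisfying the first-order optimality conditions of both subproblems satisfies those of the combined problem, provided that the problem functions are differentiable there. A proof of a few lines is given that uses no matrix computation, convexity, constraint qualification, or outside theorem. The corresponding statement about minimizers holds for differentiable convex problems, and examples show that neither of these two assumptions can be dropped from it.**

## Nomenclature

$c$ = vector of all constraint functions, $(g,h)$
$E$ = linear map that copies the original variables into the relaxed problem
$F, U, L$ = forest and its upper and lower subforests
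$f$ = objective function of the forest problem
$g, h$ = inequality and equality constraint functions
$R, T$ = responses and top-level targets
$w$ = deviation weights
$X_U, X_L$ = feasible sets of the subforests
$x, z$ = variables of the relaxed and original problems
$y, \xi$ = linking and local design variables
$\alpha, \beta, \lambda$ = Lagrange multipliers
$\nabla_U, \nabla_L$ = gradients (columns) with respect to $x_U$ and $x_L$

*Superscripts*

$m$ = position in a sequence
$t$ = transpose

## I. Introduction

A large engineering product is usually designed by several teams, each responsible for one part, whereas the targets $T$ are set for the product as a whole. Analytical target cascading (ATC) [1] arranges the parts in a tree. Each parent sends targets to its children, the children report what they can achieve, and the exchange is repeated. One would like to know that a design that no team can improve alone meets the optimality conditions of the joint problem.

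Michelena, Park, and Papalambros [2] answered this question in the theorem of their Sec. V.B: a solution of both the upper and the lower subproblem is a solution of the combined problem. Their proof differentiates the problem functions and identifies solutions with Karush–Kuhn–Tucker (KKT) points, in keeping with the necessary conditions announced in their abstract. The conference version [3] claims optimality under convexity assumptions. Both forms of the theorem are proved here.

ATC has since been studied as a form of block coordinate descent [4,5], where the passage from blockwise to joint stationarity is well known. Wendell and Hurter [6] treated alternating minimization under disjoint constraints in 1976, and Refs. 7–9 give general convergence results. The shortest published arguments known to me are of three kinds:

1) The textbook argument [7] adds one variational inequality per block and requires convex feasible sets.

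2) Peng and Vidal [10, Proposition 1] allow nonconvex sets by using a lemma on the tangent cone of a product.

3) Attouch et al. [11, Proposition 3] use the sum and separability rules for limiting subdifferentials.

Each takes only a few lines once its tools are available. Each also ends in a geometric form of stationarity, so a constraint qualification and a multiplier theorem are still needed to reach the conclusion of Ref. 2.

The proof in this paper needs none of these tools. It rests on the fact that adding a function of one block of variables does not change the gradient with respect to the other block. The multiplier vector is the one chosen in Eq. (18) of Ref. 2. There it is verified by subtracting two stationarity equations, solving for auxiliary multipliers, substituting back, and regrouping block Jacobians. All four steps can be omitted. Only this economy is claimed, and not the underlying principle, which is folklore. Birgin and Martínez [12], for instance, adopt blockwise KKT conditions as their definition of criticality.

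Sections II and III set up the problems, and Sec. IV describes their coordination. The theorem is proved in Sec. V.B. Sections V.A and V.C, on which that proof does not depend, connect it with the iteration and with the original design problem.

## II. Target Cascading and the Design Target Problem

### A. Assumptions and Definitions

Consider minimizing a function $f$ subject to $g\le 0$ and $h=0$. Write $c=(g,h)$, and let $x^*$ be a feasible point at which $f$ and $c$ are differentiable.

1) A vector $\lambda$ with one component per constraint is *admissible* at $x^*$ if each component belonging to an inequality is nonnegative, and is zero when that inequality is strict at $x^*$.

2) The point $x^*$ is a *KKT point* if, for some admissible $\lambda$,

$$\nabla(f+\lambda^t c)(x^*)=0 \tag{1}$$

This is condition (15) of Ref. 2.

3) The point $x^*$ is *regular* if the gradients of the equality constraints and active inequality constraints are linearly independent there.

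### B. Design Target Problem and Its Relaxation

The hierarchy is a finite tree with root $0$. Element $j$ has responses $R_j$, local variables $\xi_j$, and linking variables $y_j$, whose components may be shared with its siblings. In the relaxed problem, every element keeps its own $y_j$, and also keeps copies $\hat R_k$ and $\hat y_k$ for each $k$ in its set of children $\mathcal C_j$. A component shared by several children is stored once in the parent.

Let $x_j$ collect all of the variables kept by element $j$. The constraints of this element are

$$g_j(R_j,\xi_j,y_j)\le 0,\qquad h_j(R_j,\xi_j,y_j)=0,\qquad R_j-r_j\big((\hat R_k)_{k\in\mathcal C_j},\xi_j,y_j\big)=0 \tag{2}$$

where $r_j$ is its response model. The relaxed problem is to minimize $\varphi+P$ subject to constraints (2) for every $j$, where

$$\varphi(x)=\|R_0-T\|^s,\qquad P(x)=\sum_{k\ne0}\Big(w_k^R\|\hat R_k-R_k\|^s+w_k^y\|\hat y_k-y_k\|^s\Big) \tag{3}$$

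and the weights are nonnegative. Reference 2 is written with $s=1$, and later work commonly uses $s=2$ with Euclidean norms [4]. The theorem does not depend on this choice.

A point is *consistent* if $\hat R_k=R_k$ and $\hat y_k=y_k$ for all $k\neq 0$. The consistent points are the points $Ez$, where $z$ lists each original quantity once and $E$ writes it into all of its copies. The original design target problem is to minimize $\varphi(Ez)$ subject to constraints (2) at $x=Ez$.

## III. Design Target Subproblem for a Forest

Let $F$ consist of levels $p$ through $r$ of the tree. Fix the variables of all elements outside $F$. Let $x$ now denote the remaining variables, $f$ the resulting objective, and $c=(g,h)$ the constraint functions (2) of the elements in $F$. The forest problem is

$$\min_x f(x)\quad\text{subject to}\quad g(x)\le0,\quad h(x)=0 \tag{4}$$

Up to an additive constant in $f$, this is problem (7), or (10), of Ref. 2.

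For $p\le q<r$, let $U$ consist of levels $p$ through $q$, and $L$ of levels $q+1$ through $r$. Split the variables as $x=(x_U,x_L)$ according to the element that keeps them. Split the constraints and their multipliers by element in the same way.

## IV. Coordination of Two Subforests

At a feasible point $x^*$, the upper and lower subproblems are

$$\min_x f(x)\quad\text{subject to}\quad g(x)\le0,\quad h(x)=0,\quad x_L=x_L^* \tag{5}$$

$$\min_x f(x)\quad\text{subject to}\quad g(x)\le0,\quad h(x)=0,\quad x_U=x_U^* \tag{6}$$

These are problems (14) and (13) of Ref. 2. ATC solves them in turn, each time freezing one block at its latest value. The following observation, also made in Ref. 2, is the only property of the hierarchy that the theorem uses.

*Lemma:* The constraint functions $c_U$ depend only on $x_U$, and $c_L$ only on $x_L$. In particular, the feasible set of problem (4) is a product $X_U\times X_L$.

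*Proof:* Every variable appearing in constraints (2) is part of $x_j$. □

## V. Convergence of the Coordination Process

### A. Accumulation Points

The following standard fact about two-block alternation (compare Refs. 6 and 8) explains why points that solve both subproblems are of interest.

*Proposition 1:* Let $f$ and $c$ be continuous. Suppose that ATC starts at a feasible point $x^0$ and produces $x^1,x^2,\dots$ by solving the two subproblems alternately to global optimality. Then every accumulation point $x^*$ is a global minimizer of both problems (5) and (6).

*Proof:* The feasible set is closed, so $x^*$ is feasible. The values $f(x^m)$ do not increase, so they converge to $f(x^*)$. For $m\ge1$, the point $x^m$ is already optimal in one block, and the next step optimizes the other. Hence

$$f(x^{m+1})\le\min\{f(a,x_L^m),\,f(x_U^m,b)\}\qquad\text{for all } a\in X_U,\ b\in X_L$$

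Pass to the limit along a subsequence on which $x^m\to x^*$. □

### B. Optimality for the Overall Problem

*Theorem:* Let $f$ and $c$ be differentiable at $x^*$. If $x^*$ is a KKT point of both problems (5) and (6), then it is a KKT point of problem (4).

*Proof:* The constraint $x_L=x_L^*$ contributes nothing to the $U$ rows of the KKT equation of problem (5), and $x_U=x_U^*$ contributes nothing to the $L$ rows of that of problem (6). These rows therefore read

$$\nabla_U(f+\alpha^tc)(x^*)=0,\qquad \nabla_L(f+\beta^tc)(x^*)=0 \tag{7}$$

with $\alpha$ and $\beta$ admissible. The vector $\lambda=(\alpha_U,\beta_L)$ is admissible too, because admissibility is a condition on individual components. By the lemma, $\lambda^tc$ differs from $\alpha^tc$ by a function of $x_L$ alone, and from $\beta^tc$ by a function of $x_U$ alone. Both of Eqs. (7) thus hold with $\lambda$ as the multiplier, and together they are Eq. (1). □

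*Remark:* The hypothesis is Eq. (17) of Ref. 2 and the conclusion is its Eq. (16), so this is the entire implication proved there. The frozen variables may also be substituted out, as in problems (8) and (9) of that paper. The hypothesis is then Eqs. (7) with $\alpha_L=0$ and $\beta_U=0$, and the same proof applies. By induction on the number of levels, a KKT point of every single-level subproblem is a KKT point of problem (4).

To start from minimizers, one uses the classical multiplier rule, as Ref. 2 does: a regular local minimizer of a problem whose functions are continuously differentiable near it is a KKT point [7, Proposition 3.3.1].

*Corollary:* Let $x^*$ be a local minimizer of both problems (5) and (6).

1) If $f$ and $c$ are continuously differentiable near $x^*$, and $x^*$ is regular for problem (4), then $x^*$ is a KKT point of problem (4). It is therefore a minimizer whenever the KKT conditions are sufficient for that problem.

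2) If $X_U$ and $X_L$ are convex, and $f$ is convex and differentiable at $x^*$, then $x^*$ is a global minimizer of problem (4).

*Proof:* For part 1, the lemma shows that the active constraint gradients of each block, taken with respect to that block, are linearly independent. The multiplier rule applied to $f(\cdot,x_L^*)$ on $X_U$ and to $f(x_U^*,\cdot)$ on $X_L$ gives Eqs. (7), and the theorem applies as in the remark.

Part 2 is the textbook argument [7]. For feasible $x$, the segments from $x^*$ to $(x_U,x_L^*)$ and to $(x_U^*,x_L)$ are feasible, so the derivatives of $f$ at $x^*$ along them are nonnegative. By convexity,

$$f(x)-f(x^*)\ \ge\ \nabla_Uf(x^*)^t(x_U-x_U^*)+\nabla_Lf(x^*)^t(x_L-x_L^*)\ \ge\ 0\qquad\square$$

Without further assumptions, the theorem becomes false if "KKT point" is replaced by "minimizer." Both of the following examples have one parent, one child, Euclidean norms, and no linking variables.

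*Example 1 (convex but not differentiable):* Take $s=1$, $w_1^R=1$, $T=1$, and the scalar models $R_0=\hat R_1$ and $R_1=\xi_1$. With $a=\hat R_1$ and $b=\xi_1$, the objective on the feasible set is $|a-1|+|a-b|$. At $a=b=0$ it equals $1$, and changing one variable alone cannot lower it. At $a=b=\tau\in(0,1]$ it equals $1-\tau$. This kind of failure goes back to Warga [13].

*Example 2 (differentiable but not convex):* Take $s\in\{1,2\}$, any $w=w_1^R>0$, and $T=0$. The parent has $\hat R_1=(a,a')$, the model $R_0=a'+a^2/2$, and the constraint $R_0=1$. The child has $\xi_1=b$ and the model $R_1=(b,b^2/2)$. On the feasible set, the objective is $1+wD(a,b)^{s/2}$, where

$$D(a,b)=(a-b)^2+\Big(1-\frac{a^2+b^2}{2}\Big)^2$$

The point given by $a=b=0$ is regular, and all functions are smooth near it. It is the unique minimizer of each subproblem, because $D(a,0)=1+a^4/4$ and $D(0,b)=1+b^4/4$. It is not even a local minimizer of problem (4), because $D(\tau,\tau)=(1-\tau^2)^2$.

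### C. Optimality for the Original Design Target Problem

After their theorem, the authors of Ref. 2 argue that suitable weights remove all inconsistency. That assertion is separate from the theorem and is not claimed here. For squared deviations, Michalek and Papalambros [14] showed that finite weights do not in general give consistency when the targets are unattainable. In Example 2, ATC started at $a=b=0$ stays at that inconsistent point for every positive weight, although $a=b=1$ is feasible and consistent. If consistency is reached in the limit, a standard penalty-method argument gives the following result.

*Proposition 2:* Let $F$ be the whole tree, let $s=2$ with (possibly weighted) Euclidean norms, and let $c$ be continuously differentiable. Let $x^m$ be KKT points of the relaxed problem, with weights that may depend on $m$. If $x^m\to Ez^*$ and $z^*$ is regular for the original problem, then $z^*$ is a KKT point of the original problem.

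*Proof:* The point $z^*$ is feasible by continuity. Adding $Ez$ to $x$ changes none of the differences in $P$, so $E^t\nabla P=0$ for all weights.

Let $A$ index the equality constraints and the inequalities active at $Ez^*$. For large $m$, the other inequalities are strict at $x^m$, so their multipliers vanish. Multiplying Eq. (1) at $x^m$ by $E^t$ gives

$$E^t\nabla\varphi(x^m)+M_m\lambda_A^m=0 \tag{8}$$

where $M_m$ has the columns $E^t\nabla c_i(x^m)$, $i\in A$. By regularity, $M_m$ tends to a matrix of full column rank. Hence, for large $m$,

$$\lambda_A^m=-(M_m^tM_m)^{-1}M_m^tE^t\nabla\varphi(x^m)$$

and this sequence converges. Its limit, extended by zeros, is admissible at $z^*$. The limit of Eq. (8) is the KKT equation of the original problem. □

## VI. Conclusions

Each ATC constraint involves the variables of a single element. The upper rows of the stationarity equation therefore involve only the upper multipliers, and the lower rows only the lower multipliers. For differentiable problem functions, this proves the theorem of Ref. 2. Global optimality for the forest problem follows when it is also convex. With squared Euclidean deviations and continuously differentiable constraints, the first-order conditions carry over to the original problem at limits that are consistent and regular. No claim is made about the convergence of nested loops whose inner problems are solved only to stationarity.
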